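# Every Size- and Price-Independent Competitive Ratio for Online Service Chain Scaling Is Attainable Anonymously and against the Configuration LP

Claude

*Autonomous unpublished manuscript*

*Abstract*—Online algorithms for scaling chains of virtual network functions (VNFs) are usually run by a central controller and analyzed against a linear relaxation. We ask whether the controller is needed, and whether a relaxation is too demanding a benchmark. We fix the datacenters and a quota on the instances of each VNF in a datacenter. We consider randomized guarantees, against an oblivious adversary, that are independent of the number of VNF types and flows, the horizon, and the running and deployment prices. For every catalogue of service costs, we prove that any such ratio attainable against the integer optimum is also attainable, with no loss, against the configuration LP. Moreover, it is attainable by anonymous agents, one per VNF type, that exchange messages through common flows, share one random seed, and otherwise round independently. This is an existence theorem, with no bound on computation. We give two applications. For monotone service costs of bounded arity, with finitely many kinds of VNF and a bounded spread of each type's deployment prices, regularization and rounding come arbitrarily close to the best possible ratio on operating cost in polynomial time. When each flow needs one of at most $f$ uncapacitated servers, the optimal randomized competitive ratio is exactly $fe/(e-1)$.

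## I. INTRODUCTION

A network service built from virtual network functions (VNFs) can follow its traffic. The provider starts instances when flows arrive, stops them when flows leave, and chooses the datacenters in which they run. Starting an instance has a price, and different service chains share the same VNFs. Decisions are therefore coupled both over time and across chains.

Jia, Wu, Li, Le and Liu [1] formulated this problem for geo-distributed datacenters. Their controller relaxes the integer program, solves a regularized version in each time slot, and rounds the result with correlated random choices. Their analysis goes through the fractional optimum. The ratio they state grows with the number of VNF types and with several ratios between prices.

This design raises two questions that the analysis of a single algorithm cannot answer. The first concerns the benchmark. A fractional optimum can be far cheaper than the integer optimum, and competitive analysis allows a controller to solve integer programs exactly. An analysis against a relaxation might therefore miss the best algorithms. The second concerns coordination. A controller sees the whole system and can correlate its choices in any way, and it is unclear how much of this power it needs.

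We answer both questions for *uniform* guarantees. These may depend on the datacenters, on an instance quota and on the catalogue of service costs. They may not depend on the number of VNF types or flows, the horizon, or the running and deployment prices. Algorithms are randomized and the adversary is oblivious. We make three contributions.

*First*, we prove an exact equivalence (Theorem 1). Suppose some algorithm has a uniform ratio against the integer optimum. Then an anonymous message-passing algorithm has the same ratio against the configuration LP, the relaxation that gives each VNF type a distribution over deployments. The service costs are arbitrary: they need not be convex or monotone, and may include hard constraints. In particular, the optimal uniform ratio equals the supremum of a ratio of two *offline* quantities. The anonymous algorithm is not claimed to be efficient.

*Second*, we determine the best ratio on operating cost that is compatible with some constant ratio on deployment cost (Theorem 2). It is the single-slot integrality gap, and a polynomial-time algorithm that regularizes and rounds comes within any $\epsilon>0$ of it. This result assumes monotone service costs of bounded arity, finitely many kinds of VNF, and a bounded spread of each type's deployment prices across datacenters.

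*Third*, we use the equivalence to compute an optimal ratio exactly (Theorem 3). If each flow needs one of at most $f$ uncapacitated servers, the ratio is $fe/(e-1)$. This exceeds the integrality gap $f$.

The main proof replaces each VNF type by many copies. The type that a copy stands for is decided by a random path in a tree, revealed one edge at a time. Each new request is wired consistently with every continuation of the path. An offline schedule knows the path and loses nothing. An online algorithm cannot correlate its current deployment with the next wiring, so its behavior reduces to independent rounding.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents the equivalence, Sec. V the efficient algorithm, and Sec. VI the exact ratio. Sec. VII concludes. Longer proofs are in the appendices.

## II. RELATED WORK

Regularization was developed for competitive analysis by Buchbinder, Chen and Naor [2] and applied to service chains in [1]. Bhattacharya *et al.* [3] showed that a small slack in the constraints allows packing-covering programs to be tracked with little movement. Albers and Quedenfeld [4] gave ratios $2d$ and $de/(e-1)$ for powering servers of $d$ types in one datacenter, a different model from that of Sec. VI.

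Recent unconditional lower bounds hide a good solution and reveal it gradually. They concern online vertex cover [5], online set cover [6], [7] and directed Steiner network [8]. Our adversary uses the same principle, and like that of [7] it follows a random path in a tree. Those constructions are specific to their problems. Ours transforms an arbitrary input and preserves the competitive ratio exactly.

The closest general theorems concern other models of computation. Raghavendra [9] and Kumar *et al.* [10] turn integrality gaps into Unique Games hardness. Yoshida [11] shows that the basic LP is optimal among constant-time algorithms for bounded-degree constraint satisfaction. Vondrák [12] derives oracle lower bounds from the gap between symmetric and unrestricted solutions, and formula (3) below has a similar form. Göös, Hirvonen and Suomela [13] show that identifiers do not help a large class of constant-time distributed approximations. We know of no earlier exact equivalence of this kind for online algorithms with switching costs.

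Several of our tools are standard. Views and covers of anonymous networks go back to Angluin [14]. Rational points of local LPs were realized on graph covers by Vontobel and Koetter [15]. Our rounding table combines the decomposition argument of Carr and Vempala [16] with the idea of rounding through a fixed finite instance, due to Raghavendra and Steurer [17]. The quadratic potential in Sec. V is that of online gradient descent [18].

## III. PROBLEM MODEL

### A. The NFV System

Fix $I\ge1$ datacenters and a quota $Q\ge1$. A *configuration* of a VNF type lists its number of instances in each datacenter. The set of configurations is $\Sigma=\{0,\dots,Q\}^I$, ordered coordinatewise, and $\ell=|\Sigma|$.

An input $P$ has $M$ VNF types and $T$ time slots. All finite numbers in it are rational. Type $m$ has deployment prices $\delta_{m,i}>0$ and a *kind*, taken from a countable set, which records attributes such as processing capacity. These are known in advance.

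Slot $t$ reveals running prices $c^{(t)}_{m,i}\ge0$ and a finite list of *requests*. A request $(g;m_1,\dots,m_r)$ consists of distinct types and a service cost function $g:\Sigma^r\to[0,\infty]$. The function belongs to a fixed *catalogue* $\mathcal G$, which also prescribes the kinds of its arguments. Each type numbers its requests within the slot, in an order that is part of the input. These numbers are its *ports*.

An *input class* consists of all inputs over $\mathcal G$, optionally subject to one or both of the following restrictions.

- *Disjoint requests:* no type occurs in two requests of the same slot.
- *Spread at most $\Lambda$:* $\max_i\delta_{m,i}\le\Lambda\min_i\delta_{m,i}$ for every $m$.

The model of [1], with a quota, is a class with disjoint requests. Call two active flows adjacent if their chains share a type, and let each connected group of flows be one request. Its function $g$ is the least transfer and delay cost of routing the group through the deployed instances, and is infinite if their capacity is insufficient. Rate changes, transfer fees and delays are all absorbed into $g$. If capacities are unlimited, each flow can instead be its own request, and requests may then overlap.

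### B. Decision Variables and Cost Structure

A *schedule* chooses $q_m^{(t)}\in\Sigma$ for each type and slot, starting from $q_m^{(0)}=0$. Its operating and deployment costs are

$$C_O(q)=\sum_t\Big[\sum_m c_m^{(t)}\cdot q_m^{(t)}+\sum_{\text{requests of }t}g\big(q^{(t)}_{m_1},\dots,q^{(t)}_{m_r}\big)\Big],$$

$$C_D(q)=\sum_t\sum_m\delta_m\cdot\big(q_m^{(t)}-q_m^{(t-1)}\big)^+ .$$

An online algorithm chooses $q^{(t)}$ after seeing slot $t$. For $\alpha,\beta\ge1$, it is *$(\alpha,\beta)$-competitive* on a class if, for every input in the class and every schedule $z$,

$$\mathbb E\,[C_O(q)+C_D(q)]\le\alpha\,C_O(z)+\beta\,C_D(z)+\kappa. \tag{1}$$

The constant $\kappa$ may depend on the data known in advance. The usual competitive ratio is the case $\alpha=\beta$. Our results also hold if, as in [1], the algorithm is given in advance a finite list containing the flows that may become active.

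### C. The Offline Relaxation

A *fractional schedule* gives each type a distribution $\mu_m^{(t)}$ on $\Sigma$ in each slot. Running costs are taken in expectation. A request costs

$$\hat g(\mu_{m_1},\dots,\mu_{m_r})=\min\ \mathbb E\,g(\sigma_1,\dots,\sigma_r),$$

where the minimum is over couplings of the $r$ distributions. The deployment cost of type $m$ in slot $t$ is the minimum of $\mathbb E\,\delta_m\cdot(\sigma'-\sigma)^+$ over couplings $(\sigma,\sigma')$ of $\mu_m^{(t-1)}$ and $\mu_m^{(t)}$. The *configuration LP* is

$$\mathrm{LP}_{\alpha,\beta}(P)=\min_\mu\ \alpha\,C_O(\mu)+\beta\,C_D(\mu). \tag{2}$$

Different couplings need to agree only on their single-type marginals. For on/off servers and covering requests, (2) is the ordinary covering LP.

The relaxation in [1] is weaker, since it keeps only the mean number of instances. It can serve a tiny flow with a tiny fraction of an instance, so no uniform ratio against it is possible in general.

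## IV. THE EQUIVALENCE THEOREM

### A. Anonymous Algorithms

The *history graph* at time $t$ has a node for each type and for each request of slots $1,\dots,t$. A type is labeled by its kind, its deployment prices and its running prices so far. A request is labeled by its slot and its function. A request of slot $t'$ is joined to its $j$-th type by an edge labeled $(t',p,j)$, where $p$ is the port. The edges at any node have distinct labels.

The *time-$t$ view* of a node is the rooted labeled tree of all walks from it in this graph, up to isomorphism. It contains no names and does not record which walks close into cycles. Nodes learn their views to depth $d$ in $d$ rounds of message passing. Given a bound $n$ on the number of nodes, depth $2n$ determines the whole view [19]. A type's time-$t$ view determines its earlier views.

A *rule* $R$ assigns a stochastic matrix on $\Sigma$ to every possible view of a type. Under $R$, in each slot every type moves from its old configuration according to the matrix of its current view. Different types use independent coins. Write $\mathrm{cost}(R,P)$ for the expected value of $C_O+C_D$.

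An *anonymous algorithm* draws one rule from a fixed distribution and follows it. This draw is the shared seed.

### B. Statement and Proof

**Theorem 1.** *Fix $I$, $Q$, an input class and $\alpha,\beta\ge1$. The following are equivalent.*

*(a) Some randomized online algorithm is $(\alpha,\beta)$-competitive on the class.*

*(b) For every input $P$ in the class, some rule $R$ has $\mathrm{cost}(R,P)\le\mathrm{LP}_{\alpha,\beta}(P)$.*

*(c) Some anonymous algorithm has expected cost at most $\mathrm{LP}_{\alpha,\beta}(P)$ on every input $P$ in the class.*

The rule in (b) may be chosen with knowledge of the whole input. The optimal competitive ratio of the class is therefore

$$\sup_P\ \frac{\min_R\mathrm{cost}(R,P)}{\mathrm{LP}_{1,1}(P)}, \tag{3}$$

where $P$ ranges over inputs of finite LP value and $0/0$ is read as $1$. The ratio is attained whenever it is finite.

The proof uses three lemmas, proved in Appendices A, B and C.

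**Lemma 1.** *Let $\mathrm{LP}_{\alpha,\beta}(P)<\infty$. There are an integer $N\ge1$, an input $P'$ in the same class, and a schedule $z$ for $P'$ such that*

$$\alpha C_O(z)+\beta C_D(z)=N\cdot\mathrm{LP}_{\alpha,\beta}(P),$$

*and $\mathrm{cost}(R,P')=N\cdot\mathrm{cost}(R,P)$ for every rule $R$.*

**Lemma 2.** *Assume (a). For every input $P$ in the class and every schedule $z$, some rule $R$ has $\mathrm{cost}(R,P)\le\alpha C_O(z)+\beta C_D(z)$.*

**Lemma 3.** *Statement (b) implies statement (c).*

*Proof of Theorem 1.* Assume (a). If the LP value of $P$ is finite, apply Lemma 2 to the input and schedule of Lemma 1 and divide by $N$. This gives (b). Lemma 3 then gives (c). Finally, (c) implies (a), because every schedule is a fractional schedule with the same costs. □

## V. AN EFFICIENT ALGORITHM VIA REGULARIZATION AND ROUNDING

In this section we assume that there are finitely many kinds and that the spread is at most $\Lambda$. We also assume that every $g\in\mathcal G$ is nonincreasing and has at most $r$ arguments. Monotonicity always holds in the model of [1], since extra instances may be left idle. The arity bound holds if each connected group of flows uses at most $r$ types. With unlimited capacities, it holds if chains have length at most $r$.

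A *single-slot problem* has running prices and requests, which may overlap or repeat, and no deployment costs. Let $\gamma\ge1$ be the least number such that every such problem has integer optimum at most $\gamma$ times its fractional optimum.

This number is at most $2r\ell$. To see this, give each type the coordinatewise maximum of its configurations of mass at least $1/(2r\ell)$. The running cost grows by a factor of at most $2r\ell$. Any coupling for a request uses only these configurations with probability at least $1/2$, so the request costs at most $2\hat g$.

Fix a rational $\theta\in(0,1/(10r\ell^3)]$. Put $\zeta=\theta^2$, $\omega=\ell\theta^{-5}$ and $\bar\delta_m=\max_i\delta_{m,i}$.

### A. Regularization

We regularize a vector $u_m\in\mathbb R^\Sigma$ that stays close to $\mu_m$. Initially $u_m$ is the point mass at $0$. Let $\hat f_t(\mu)$ be the fractional operating cost of slot $t$. The pair $(\mu^{(t)},u^{(t)})$ solves

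$$\text{minimize }\ \hat f_t(\mu)+\frac\omega2\sum_m\bar\delta_m\big\|u_m-u_m^{(t-1)}\big\|_2^2\quad\text{subject to }\ \|u_m-\mu_m\|_\infty\le\zeta\ \ \forall m. \tag{4}$$

Let $V=\sum_{t,m}\bar\delta_m\|u_m^{(t)}-u_m^{(t-1)}\|_1$.

**Lemma 4.** *Every schedule $z$ satisfies $C_O(\mu)+\omega\zeta V\le C_O(z)+4\omega\Lambda\,C_D(z)$.*

### B. Rounding

Each type keeps an *anchor* $a_m$, which is a past value of $\mu_m$. The next lemma turns an anchor into a *profile* that can replace every nearby distribution, even under hard constraints.

**Lemma 5.** *There is a map $\pi$ from distributions on $\Sigma$ to a finite set of such distributions, and a factor $\lambda=1+O(r\ell^3\theta)$, with the following property. Whenever $\|\mu_j-a_j\|_\infty\le3\zeta$ for all $j$,*

$$\mathbb E_{\pi(a_j)}\sigma\le\lambda\,\mathbb E_{\mu_j}\sigma\ \text{ coordinatewise},\qquad \hat g\big(\pi(a_1),\pi(a_2),\dots\big)\le\lambda\,\hat g(\mu_1,\mu_2,\dots)\ \ \forall g\in\mathcal G.$$

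A *table* assigns a distribution on $\Sigma$ to each pair of a kind and a profile.

**Lemma 6.** *There is a random table, with finite support and rational probabilities, that has the following property. Suppose all types use one draw of the table and sample independently from their entries. Then every running cost and every request cost is, in expectation, at most $(1+\theta)\gamma$ times its fractional value at the profiles.*

Lemmas 4–6 are proved in Appendices D–F. The random table depends only on the catalogue and $\theta$, and is built into the algorithm. It can be very large.

### C. The Complete Online Algorithm

> **Algorithm 1: Regularize and Round**
>
> 1. Draw a table as in Lemma 6. Set each $a_m$ and $u_m$ to the point mass at $0$.
> 2. In each slot $t$, solve (4).
> 3. For every $m$ with $\|\mu_m^{(t)}-a_m\|_\infty>3\zeta$, set $a_m=\mu_m^{(t)}$ and draw a new configuration from the table entry for its kind and $\pi(a_m)$.
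> 4. Leave all other configurations unchanged.

**Theorem 2.** *Make the assumptions of this section, with or without the restriction to disjoint requests.*

*(i) For every $\epsilon>0$ there are constants $\theta$ and $\beta$ for which Algorithm 1 is $(\gamma+\epsilon,\beta)$-competitive with $\kappa=0$. For a fixed catalogue and $\epsilon$, it runs in polynomial time.*

*(ii) No randomized online algorithm is $(\alpha,\beta)$-competitive with $\alpha<\gamma$, for any constant $\beta$.*

*Proof.* (i) The anchors do not depend on the random choices. Given the table, the current configurations are therefore independent samples from their entries. This includes the initial configurations, because Lemmas 5 and 6 force the entry of the initial anchor to be the point mass at $0$. Each anchor is within $3\zeta$ of the current $\mu_m$, so

$$\mathbb E\,C_O(q)\le(1+\theta)\lambda\gamma\,C_O(\mu).$$

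Between two updates of $a_m$, the vector $u_m$ moves by more than $\zeta$. An update deploys at most $QI\le\ell$ instances. By Lemma 4,

$$C_D(q)\le\ell V/\zeta\le\theta\,C_O(z)+4\ell\Lambda\theta^{-4}C_D(z).$$

Add the two bounds, apply Lemma 4 to $C_O(\mu)$, and take $\theta$ small.

With the couplings as variables, (4) is a convex quadratic program of polynomial size, so it can be solved exactly in polynomial time [20]. Its unique optimal $u^{(t)}$ is given by a linear system in which $u^{(t-1)}$ occurs only on the right-hand side. Encoding lengths therefore grow additively over the slots.

(ii) Take a single-slot problem with $p\ge1$ requests, integer optimum $A\in(0,\infty)$ and fractional optimum $A_f$. Present its requests one per slot, with running prices divided by $p$, and repeat this cycle $J$ times. Set all deployment prices to $2A$.

A cycle in which a schedule does not change costs at least $A$. The number of cycles with a change is at most twice the number of instances deployed. Every schedule thus costs at least $JA$. A constant fractional schedule gives $\mathrm{LP}_{\alpha,\beta}\le\alpha JA_f+O(1)$ as $J\to\infty$. If an $(\alpha,\beta)$-competitive algorithm exists, Theorem 1 yields $A\le\alpha A_f$. Hence $\alpha\ge\gamma$. □

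**The shared seed is necessary.** Let $I=Q=1$, with two kinds. A request names one type of each kind and requires at least one of them to be deployed. The bipartite vertex cover LP is integral, so $\gamma=1$. Theorems 1 and 2 give anonymous algorithms with $\alpha$ arbitrarily close to $1$.

A single rule cannot have $\alpha<2$. Take two types with $\delta=1$ and request them in every slot. By independence, in each slot one of them is deployed with probability one. Give that type running price $1$ in the next slot, and the other price $0$. The rule either pays this price or removes an instance that it paid to deploy, so it costs at least $T-1$. Keeping the cheaper type throughout has $C_O\le(T-1)/2$ and $C_D=1$.

Thus dependent rounding, which [1] introduced for feasibility, is also needed for optimality. By Theorem 1, one seed supplies all the dependence required.

## VI. AN EXACT COMPETITIVE RATIO

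Let $I=Q=1$, so that each type is a server that is on or off. Each request names at most $f$ servers. It costs $0$ if one of them is on and $\infty$ otherwise. Requests may overlap. This is online set cover with service costs [2] at frequency $f$. It describes flows that need a single function and may use any of $f$ uncapacitated sites.

**Theorem 3.** *For every $f\ge1$, the optimal randomized competitive ratio of this problem, over all numbers of servers and all prices, is $fe/(e-1)$.*

*Proof.* The upper bound is in Appendix G. For the lower bound, Theorem 1 lets us compare with the LP, with no additive constant.

Take $n>2f$ servers with $\delta=1$. A *burst* is a slot with zero running prices in which all $f$-subsets are requested. Bursts alternate with idle periods. An idle slot has no requests and running price $1/J$. After each idle slot, the period ends with probability $1/J$.

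At least $n-f+1$ servers are on in every burst. Consider one of them during the next idle period. Its expected running cost before it is first switched off equals the probability that it stays on for the whole period. That cost plus the probability of being switched off is therefore $1$. All but at most $f-1$ of the servers switched off must be redeployed by the next burst. Each period thus costs the algorithm at least $n-2f$ in expectation.

A fractional schedule can turn each server on with probability $1/f$ in every burst, since $f$ such variables can be coupled so that exactly one is on. It keeps this mass through a period exactly when the period's total price is at most $1$. Its expected cost per period is

$$\frac nf\cdot\frac1J\sum_{j=0}^{J-1}\Big(1-\frac1J\Big)^j=\frac nf\Big(1-\Big(1-\frac1J\Big)^J\Big).$$

Let the number of periods, and then $n$ and $J$, tend to infinity. □

On these inputs the integer optimum also needs almost every server in each burst. The factor $f$ comes entirely from Theorem 1.

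## VII. CONCLUDING REMARKS

For uniform guarantees, the configuration LP is an exact benchmark for online scaling. A central controller has no advantage over anonymous agents with a shared seed. One may therefore prove lower bounds against the LP and only for anonymous algorithms, and they transfer without loss to all algorithms against the integer optimum.

The proof greatly increases the number of types and scales up deployment prices. It says nothing about guarantees that grow with the number of types or with price ratios, such as the one stated in [1]. It also remains open whether the optimal ordinary ratio can always be approached in polynomial time, or with a bounded number of message rounds.

## APPENDIX A: PROOF OF LEMMA 1

Program (2) optimizes a linear function over a rational polytope. It has an optimal solution in which all probabilities, including those in the couplings, are multiples of some $1/N$.

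Make $N$ copies of every type, with the same kind and prices. Proceeding slot by slot, assign configurations to the copies of $m$ so that their consecutive pairs are distributed as the LP's coupling of $\mu_m^{(t-1)}$ and $\mu_m^{(t)}$. This defines $z$.

Consider a request. The configurations of the copies of its $j$-th type are distributed as the $j$-th marginal of its coupling. We can therefore split these copies into $N$ tuples, each containing one copy of every type of the request, whose configurations are distributed as that coupling. Issue the request on each tuple, with the original ports. This defines $P'$, and $z$ has the stated cost.

Each copy of a node has the same edge labels as the original, and its edges lead to copies of the original's neighbors. Hence it has the same views. Under any rule, the types of a request are independent and their laws are determined by their views. So $\mathrm{cost}(R,P')=N\cdot\mathrm{cost}(R,P)$. □

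## APPENDIX B: PROOF OF LEMMA 2

*Basic idea:* We build a random input on which $z$ can be imitated exactly. We then read off a rule from the algorithm's behavior on that input.

Let $B=\alpha C_O(z)+\beta C_D(z)$, which we may assume finite. Let $\mathrm{cost}_G$ denote the cost with every $g$ replaced by $\min(g,G)$. There are countably many views, so rules form a compact metrizable product space. On this space $\mathrm{cost}_G(\cdot,P)$ is continuous, and it increases to $\mathrm{cost}(\cdot,P)$ as $G\to\infty$. It is therefore enough to find, for every $G$ and $\epsilon\in(0,1)$, a rule with $\mathrm{cost}_G\le B+2\epsilon$.

We use two large integers $k$ and $D$. Constants in $O(\cdot)$ may depend on $P$, $B$, $G$ and $\Sigma$, but not on $k$ or $D$.

**1) View classes.** A *time-$t$ class* is a maximal set of types, or of requests, with the same time-$t$ view. Later classes of types refine earlier ones.

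Let $C$ be a time-$t$ class of requests of slot $t$, each with $r$ arguments. Their $j$-th edges all have the same label. Edge labels at a node are distinct, so the views at the two ends of an edge with this label determine each other, at time $t$ and at every later time.

It follows that taking the $j$-th type is a bijection from $C$ onto a time-$t$ class $C_j$ of types. Let $\phi_j:C_1\to C_j$ send the first type of a request in $C$ to its $j$-th type. Then $\phi_j$ is a bijection that maps every later class inside $C_1$ onto a class of the same time inside $C_j$.

**2) The random input.** The new input has $S=TD$ slots, which we call *steps*. Step $s$ imitates slot $t(s)=\lceil s/D\rceil$.

Take the complete $k$-ary tree of depth $S$. A *decoration* labels each node at depth $s$ with a time-$t(s)$ class of types, and also labels each leaf with one type. Generate a random decoration as follows.

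- The root receives class $w$ with probability $|w|/M$.
- Each child of a node with class $w$ independently receives a class $w'\subseteq w$, with probability $|w'|/|w|$.
- Each leaf independently receives a uniform member of its class.

All probabilities are rational. So there is a finite set $X$ of *copies*, each carrying a decoration, such that a uniform copy has this distribution. The copies are the types of the new input. Each has the kind of its root class and $D$ times that class's deployment prices. Put $N=|X|/M$.

The adversary chooses a uniform root-to-leaf path $v_0,\dots,v_S$. For a copy $x$, define:

- $W_s(x)$, its class at $v_s$;
- $Y_s(x)$, its decoration of the subtree rooted at $v_s$;
- $h(x)$, its type at the leaf $v_S$.

Note that $W_s=W_{s'}$ whenever $t(s)=t(s')$.

In step $s$, copy $x$ receives the running prices that class $W_s(x)$ has in slot $t(s)$. To create the requests, take each time-$t(s)$ class $C$ of requests of that slot, and each subtree decoration $y$ whose top class is $C_1$. Applying $\phi_j$ to all labels of $y$ gives a subtree decoration $\phi_j(y)$. It has the same probability as $y$, because $\phi_j$ preserves class sizes. Hence the sets

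$$X_{j,y}=\{x:Y_s(x)=\phi_j(y)\},\qquad j=1,\dots,r,$$

have equal size. They are disjoint, because the types of a request are distinct and so their leaf labels differ. Order these sets independently and uniformly at random. For each index, issue a request on the $r$ copies with that index, using the function and ports of $C$.

Each copy receives exactly one request for each port of its class. Thus the new input lies in the same input class. Steps $1,\dots,s$ use only the nodes $v_0,\dots,v_s$ of the path. The finite list of all requests that could occur may be announced in advance.

**3) The offline cost.** Fix all of the adversary's choices. Every type has $N$ preimages under $h$. The members of a new request satisfy $h(x_j)=\phi_j(h(x_1))$, so $h$ maps it to a request of $P$. Each request of slot $t(s)$ has $N$ preimages in step $s$. Giving $x$ the configuration $z^{(t(s))}_{h(x)}$ therefore yields a schedule with $\alpha C_O+\beta C_D=DNB$.

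We may assume that the algorithm's expected cost on this random input is at most

$$DN(B+\epsilon). \tag{5}$$

To remove the constant $\kappa$ in (1), present many independent repetitions. Separate them by a slot with no requests whose running prices equal the deployment prices. The offline schedule is empty in that slot. What the algorithm pays there covers the cost of starting the next repetition empty. Some repetition then defines a randomized online algorithm satisfying (5).

Let $F_s:X\to\Sigma$ be the algorithm's deployment after step $s$. Let $\Delta_s$ be the fraction of copies that change in that step. Removals never outnumber deployments, and a deployment costs at least $D\min_{m,i}\delta_{m,i}$. Thus (5) gives

$$\mathbb E\sum_s\Delta_s=O(1). \tag{6}$$

**4) Mixing.** Laws below refer to a uniform $x\in X$, and $d$ is total variation distance. Put $\eta=\sqrt{\ell/k}$. We claim that every $F:X\to\Sigma$ determined before step $s$ satisfies

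$$\mathbb E_{v_s,x}\ d\big(\mathrm{law}(F\mid Y_s(x)),\ \mathrm{law}(F\mid W_{s-1}(x))\big)\le\eta. \tag{7}$$

Fix the past and condition on $W_{s-1}=w$. The decorations $Y^1,\dots,Y^k$ below the children of $v_{s-1}$ are then independent. Each of them determines $w$, so this conditioning does not alter $\mathrm{law}(F\mid Y^b)$. For $\sigma\in\Sigma$, set

$$Z_{b,\sigma}=\Pr[F=\sigma\mid Y^b]-\Pr[F=\sigma\mid w].$$

This is the orthogonal projection of $\mathbf 1[F=\sigma]$ onto the mean-zero functions of $Y^b$. These $k$ subspaces are mutually orthogonal, so

$$\sum_b\mathbb E Z_{b,\sigma}^2\le\Pr[F=\sigma\mid w].$$

For a uniform child $b$ we get $\mathbb E\sum_\sigma Z_{b,\sigma}^2\le1/k$. The Cauchy–Schwarz inequality gives (7).

**5) Operating cost.** Let $p_{s,w}=\mathrm{law}(F_s\mid W_s=w)$. Let $\Pi_s$ be the expected truncated operating cost of slot $t(s)$ of $P$ when every type in class $w$ samples independently from $p_{s,w}$. Let $A_s$ be the algorithm's operating cost in step $s$.

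Suppose $t(s+1)=t(s)$, and evaluate the old deployment $F_s$ on step $s+1$. Its running cost is exactly $N$ times the running part of $\Pi_s$.

Now choose a uniform request among the $N|C|$ requests created from a class $C$. Given $y$, its members are independent and uniform on the sets $X_{j,y}$, because the orderings are fresh. Unconditionally, its $j$-th member is uniform on $\{W_s=C_j\}$, which contains at least a $1/M$ fraction of $X$. By (7), the conditional joint law of their configurations is within expected distance $rM\eta$ of $\prod_jp_{s,C_j}$.

Finally, replacing $F_s$ by $F_{s+1}$ changes the truncated cost by $O(N\Delta_{s+1})$. Therefore

$$\mathbb E\,\Pi_s\le\mathbb E A_{s+1}/N+O(\eta+\mathbb E\Delta_{s+1}).$$

For each slot $t$, independently choose $s_t$ uniformly from its first $D-1$ steps, and put $s_0=0$. By (6),

$$\mathbb E\sum_t\Pi_{s_t}\le\frac{\mathbb E\sum_sA_s}{N(D-1)}+O(\eta+1/D). \tag{8}$$

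**6) The rule.** For a time-$t$ class $w$, let $J_w$ be the joint law of $(F_{s_{t-1}},F_{s_t})$ on $\{W_{s_t}=w\}$. Give the view of $w$ the conditional law of the second coordinate given the first. Fill in null rows and other views arbitrarily. This defines a random rule $R$.

The second marginal of $J_w$ is $p_{s_t,w}$. Let $w^-$ be the time-$(t-1)$ class containing $w$. Apply (7) at the first step $s$ of slot $t$, with $F=F_{s_{t-1}}$. Since $W_s$ is a function of $Y_s$, the first marginal of $J_w$ is within expected distance $M\eta$ of $p_{s_{t-1},w^-}$.

Stochastic matrices do not increase total variation distance. By induction on $t$, under $R$ the joint law of the configurations of a type in $w$ at times $t-1$ and $t$ is within expected distance $tM\eta$ of $J_w$.

The expected truncated operating cost of $R$ is thus at most the left side of (8) plus $O(\eta)$. Its expected deployment cost is at most

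$$\frac1N\,\mathbb E\sum_t\sum_{x\in X}\delta_{h(x)}\cdot\big(F_{s_t}(x)-F_{s_{t-1}}(x)\big)^++O(\eta).$$

By the triangle inequality, the first term is at most the algorithm's expected deployment cost divided by $ND$. Together with (5),

$$\mathbb E\,\mathrm{cost}_G(R,P)\le\frac D{D-1}(B+\epsilon)+O(\eta+1/D).$$

For large $k$ and $D$, some outcome of $R$ has $\mathrm{cost}_G\le B+2\epsilon$. □

## APPENDIX C: PROOF OF LEMMA 3

The probability measures on the space of rules form a weakly compact set. For each input $P$ of finite LP value and each $G$, the condition

$$\mathbb E\,\mathrm{cost}_G(R,P)\le\mathrm{LP}_{\alpha,\beta}(P)$$

defines a closed subset. We show that any finitely many of these conditions can be met together. Compactness then gives one measure meeting all of them, and monotone convergence in $G$ gives (c).

Take inputs $P_1,\dots,P_n$ with LP values $B_1,\dots,B_n$, and use the largest $G$ involved. The vectors $(\mathbb E\,\mathrm{cost}_G(R,P_j)-B_j)_j$ form a compact convex set. Suppose it misses the nonpositive orthant. Strict separation gives nonnegative weights $n_j$ with

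$$\sum_jn_j\,\mathrm{cost}_G(R,P_j)>\sum_jn_jB_j\quad\text{for every rule }R.$$

After perturbing and scaling, we may take the weights to be positive integers.

Run $n_j$ disjoint copies of each $P_j$ side by side. Pad the shorter inputs with slots that have no requests and zero prices. This input is in the class, and its LP value is at most $\sum_jn_jB_j$. Views in the original slots are unchanged, so every rule costs more than that. This contradicts (b). □

## APPENDIX D: PROOF OF LEMMA 4

Assume $z$ has finite cost. Fix a slot, and write $u=u^{(t)}$ and $u^-=u^{(t-1)}$. Let $\chi_m$ be the point mass at $z_m^{(t)}$. The pair $\mu'=\chi$, $u'=\chi-\zeta\,\mathrm{sign}(u-u^-)$ is feasible in (4). First-order optimality gives

$$\hat f_t(\mu^{(t)})+\omega\zeta\sum_m\bar\delta_m\|u_m-u_m^-\|_1\le\hat f_t(\chi)+\omega\sum_m\bar\delta_m\langle u_m-u_m^-,\chi_m-u_m\rangle.$$

Each inner product is at most $\frac12\|\chi_m-u_m^-\|_2^2-\frac12\|\chi_m-u_m\|_2^2$.

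The potential $\frac12\|\chi_m-u_m\|_2^2$ starts at zero and is nonnegative. When $z_m$ changes from $\sigma$ to $\sigma'$, it rises by $u^-_m(\sigma)-u^-_m(\sigma')\le1+2\zeta\le2$. The number of changes of $z$, weighted by $\bar\delta_m$, is at most $2\Lambda C_D(z)$. Summing over slots proves the lemma. □

## APPENDIX E: PROOF OF LEMMA 5

Let $\rho=2r\ell\theta$ and $H=\{\sigma:a(\sigma)\ge\theta\}$. Define

$$\tilde a(\sigma)=\frac{\zeta\,\lceil a(\sigma)/\zeta+3\rceil}{1-\rho}\quad(\sigma\in H),$$

and $\tilde a=0$ elsewhere. Only finitely many measures $\tilde a$ arise. If $\|\mu-a\|_\infty\le3\zeta$, then $\mu(\Sigma\setminus H)\le\rho/r$ and $\mu\ge\theta/2$ on $H$. Consequently,

$$\frac{\mu(\sigma)}{1-\rho}\le\tilde a(\sigma)\le\frac{1+14\theta}{1-\rho}\,\mu(\sigma)\qquad(\sigma\in H). \tag{9}$$

The total mass of $\tilde a$ is thus $1+\xi$, with $0\le\xi\le10r\ell\theta\le1/\ell$.

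Let $\sigma^*$ be a heaviest point of $\tilde a$, so that $\tilde a(\sigma^*)\ge1/\ell$. Simultaneously for all $\sigma\ne\sigma^*$, move mass $\min(\xi,\tilde a(\sigma))$ from $\sigma$ to the coordinatewise maximum $\sigma\vee\sigma^*$. Then remove mass $\xi$ from $\sigma^*$. The result is the distribution $\pi=\pi(a)$. Coordinatewise,

$$\mathbb E_\pi\sigma\le\sum_\sigma\tilde a(\sigma)\sigma+\ell\xi\sigma^*\le(1+\ell^2\xi)\sum_\sigma\tilde a(\sigma)\sigma.$$

With (9), this proves the first inequality of the lemma.

Next, let $\nu\le\tilde a$ be a probability distribution and let $U\subseteq\Sigma$ be upward closed. If $\sigma^*\notin U$, then $\pi(U)\ge\tilde a(U)\ge\nu(U)$. If $\sigma^*\in U$, all moved mass lands in $U$, so

$$\pi(U^c)=\sum_{\sigma\notin U}(\tilde a(\sigma)-\xi)^+\le(\tilde a(U^c)-\xi)^+\le\nu(U^c).$$

Hence $\pi(U)\ge\nu(U)$ for every upward closed $U$. By Strassen's theorem [21], this is equivalent to the existence of a coupling of $\nu$ and $\pi$ in which the second coordinate always dominates the first.

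Now take an optimal coupling for $\hat g(\mu_1,\mu_2,\dots)$. Condition on every coordinate lying in its set $H$, an event of probability at least $1-\rho$. The cost grows by a factor of at most $1/(1-\rho)$. By (9), the new marginals satisfy $\nu_j\le\tilde a_j$. Move each coordinate upward so that its law becomes $\pi(a_j)$. Since $g$ is nonincreasing, the cost does not rise. □

## APPENDIX F: PROOF OF LEMMA 6

Take a large integer $J$, and create a group of $J^2$ types for each pair of a kind and a profile. A *test* is either the instance count of one type in one datacenter, or a request on these types with finite fractional value at the profiles. We first find a random assignment of configurations whose expected value on every test is at most $\gamma$ times the fractional value.

There are finitely many assignments, so by compactness it suffices to handle a finite set of tests. Call an assignment *valid* if it is finite on all tests. Enlarge the finite set so that every invalid assignment is infinite on one of its members.

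Suppose no distribution on valid assignments passes these tests. Strict separation gives positive integer weights under which every assignment costs more than $\gamma$ times the fractional value. (If no assignment is valid, any positive weights do.) Use the weights as running prices and request multiplicities. The resulting single-slot problem contradicts the definition of $\gamma$.

Given the assignment, define each table entry as the histogram of its group. Discard configurations used fewer than $J$ times and renormalize. A retained configuration used $n$ times receives probability at most $n/(J^2-\ell J)$.

Consider a pattern of at most $r$ retained configurations, with counts $n_j\ge J$ in their respective groups. Distinct random types from those groups display this pattern with probability at least $\prod_j\big((n_j-r)/J^2\big)$. Independent sampling from the table exceeds that probability by a factor of at most

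$$(1-\ell/J)^{-r}(1-r/J)^{-r}.$$

This factor tends to $1$, and it applies to each pattern separately. In particular, patterns of infinite cost keep probability zero. Finally, approximate the probabilities of the assignments by rationals with the same support. Both losses together can be made smaller than $1+\theta$. □

## APPENDIX G: THE UPPER BOUND IN THEOREM 3

We combine the usual primal-dual rule for set cover with randomized ski rental [22].

Each server has a credit, initially zero. At the start of slot $t$, subtract $c_m^{(t)}$ from the credit of every server $m$. For each request in turn, raise the credits of its servers by a common amount, possibly zero, until one of them equals its $\delta_m$. Mark that server as *needed* in this slot. At the end of the slot, reset negative credits to zero.

Over any interval of slots, server $m$ receives at most $\delta_m$ plus its total running price in that interval. Apply this to each maximal interval in which an optimal schedule keeps a server on. Every request is covered by such an interval, so the common amounts sum to at most the optimal cost $\mathrm{OPT}$. If $y_m$ is the total received by server $m$, then $\sum_my_m\le f\cdot\mathrm{OPT}$.

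Let $t_1<t_2$ be consecutive needed slots of $m$, and let $L$ be its total running price strictly between them. Its credit equals $\delta_m$ at the end of both slots. If the credit is not reset in between, the server receives $L+c_m^{(t_2)}$ during $(t_1,t_2]$. Otherwise it receives at least $\delta_m+c_m^{(t_2)}$. The latter bound also holds up to its first needed slot. Hence every server that is ever needed satisfies

$$y_m\ge\delta_m+\sum_{\text{needed }t}c_m^{(t)}+\sum_{\text{gaps}}\min(L,\delta_m).$$

The algorithm has each server on in its needed slots. After each such slot it draws $\tau\in[0,1]$ with density $e^\tau/(e-1)$. It keeps the server on while the price accumulated in the gap, including the current slot, is at most $\tau\delta_m$. With $x=\min(1,L/\delta_m)$, the expected cost of a gap, including redeployment, is at most

$$\frac{\delta_m}{e-1}\Big(\int_0^x(1+\tau)e^\tau d\tau+x\int_x^1e^\tau d\tau\Big)=\frac e{e-1}\min(L,\delta_m).$$

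The first deployment and the final idle stretch together cost at most $\mathbb E(1+\tau)\delta_m=\frac e{e-1}\delta_m$ in expectation. Server $m$ therefore costs at most $\frac e{e-1}y_m$, and the total is at most $\frac{fe}{e-1}\mathrm{OPT}$. □
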